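# Multiplier Drift in Distributed Primal-Dual Algorithms over Lossy Downlinks: A Small-Step Threshold at Three Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies a distributed primal-dual algorithm in which each user keeps its own copy of the Lagrange multiplier and never transmits it. We ask what happens when the broadcasts of the base station (BS) are lost independently and a user that misses one sits out the round. For nondegenerate, strongly convex quadratic programs with active linear constraints, and a sufficiently small constant step size $\alpha$, the answer depends on the number of users. With four or more users, the algorithm is almost surely unstable for all loss rates strictly between zero and one, and its growth rate has order $\alpha^3$. With two users and one constraint, it is almost surely stable. Three users with one constraint and identical links are critical, and we compute the $\alpha^5$ term of the growth rate. If most broadcasts arrive, they are stable when the round-trip loss rate is below $1/9$ and unstable when it is above $1/9$, whatever the problem data. For small step sizes proportional to $t^{-\rho}$, mean-square stability sets in at $\rho=1/3$. Finally, for identical links, skipping one multiplier update after each outage restores stability for any number of users without extra communication.**

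***Index Terms*—Primal-dual method, packet loss, Lyapunov exponent, resource allocation.**

## I. Introduction

Distributed primal-dual algorithms let wireless users solve a constrained problem without sharing their data. In the algorithm of Yang *et al.* [1], only primal variables are transmitted. Each user computes the multiplier itself, by accumulating the constraint values at the points that the BS broadcasts. The analysis in [1] places the packet errors on the uplink, so all copies of the multiplier coincide, and it assumes that they are bounded. If a broadcast is lost, one copy misses an increment, and no later message replaces it. It is natural to ask whether these errors average out.

Several works treat related forms of disagreement. In [2], a counterexample shows that an asynchronous primal-dual method can fail when agents hold different versions of a centrally computed multiplier. In [3], problems are constructed in which nearby multipliers have distant minimizers. Parallel integral controllers are known to drift under external measurement bias or noise [4], [5]. Replicas that are overwritten at each reception have bounded drift [6], and unequal participation is known to reweight the objective [7]. However, these results do not decide the present case. Here the losses are random rather than adversarial, nothing overwrites the copies, and there is no external noise. Indeed, when the users have a common minimizer, losses do not perturb the solution at all.

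The main contribution of this paper is a stability analysis of this algorithm under independent downlink losses. For the quadratic programs of Assumptions 1 and 2 and small step sizes, we prove the following.

- Four or more users are always unstable, while two users with one constraint are always stable (Theorem 1).
- Three users with one constraint and identical links change stability at a round-trip loss rate of $1/9$ and at a downlink loss rate of $1/2$ (Theorem 2).
- Instability makes the output unbounded unless the algorithm starts at rest (Theorem 3). The dichotomy persists locally, at a common interior solution, with nonlinear data and projections (Theorem 4).
- Step sizes proportional to $t^{-\rho}$ are safe in mean square exactly when $\rho\ge1/3$ (Theorem 5). For identical links, one bit of memory per user repairs the constant-step algorithm (Theorem 6).

The mechanism is a feedback loop. Disagreement among the $N$ copies makes the average at the BS noisy. This noise violates the constraint, and the violation, heard by only some users, changes the disagreement. The disagreement is therefore a martingale in $N-1$ dimensions whose steps scale with its own length. It is classical that dimension two is critical for isotropic multiplicative noise [8]. We also borrow the method of computing growth rates from stationary laws on a sphere [8], [9], [10]. The new steps are to identify this structure for arbitrary links and to resolve the critical dimension, where third moments determine the sign.

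## II. System Model and Problem Formulation

### A. Primal-Dual Model

One BS and $N\ge2$ users solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{n=1}^Nf_n(x)\quad\text{s.t.}\quad g(x)=0,\tag{1}$$

where $g$ has $M\ge1$ components. Let $x^*$ be the solution and let $\mathcal L_n(x,\lambda)=f_n(x)+\lambda^\top g(x)$. The constraints in [1] are inequalities, but the multiplier step there is not projected, so its fixed points satisfy $g=0$. We therefore take the constraints to be active. Projections are added in Theorem 4.

### B. Wireless Communication Model

Let $B_n(t)=1$ if user $n$ hears the broadcast of round $t$, and let $C_n(t)=1$ if its uplink works in that round. Both are zero otherwise. All these variables are independent, with

$$\mathbb P(B_n=1)=r_n\in(0,1),\qquad\mathbb P(C_n=1)=1-q_n\in(0,1].$$

The links are *identical* if $r_n=r$ and $q_n=q$ for all $n$. In that case $s=r(1-q)$ is the round-trip success probability.

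**Algorithm 1** Primal-Dual Algorithm with a Lossy Downlink

1. In round $t$, the BS broadcasts $x(t)$.
2. Each user that hears it sends back $x(t)-\alpha(t)\nabla_x\mathcal L_n(x(t),\lambda_n(t))$ and then adds $\alpha(t)g(x(t))$ to its multiplier. The other users do nothing.
3. The BS averages the packets that arrive, and keeps $x(t)$ if none arrives.
4. After $T$ rounds, the output is $\hat x(T)=\sum_{t<T}\alpha(t)x(t)/\sum_{t<T}\alpha(t)$.

Setting every $r_n=1$ and starting from zero recovers the algorithm of [1]. Put $\kappa_n=B_nC_n/\sum_iB_iC_i$, with $0/0=0$. Then

$$\lambda_n(t+1)=\lambda_n(t)+\alpha(t)B_n(t)g(x(t)),\tag{2}$$

$$x(t+1)=x(t)-\alpha(t)\sum_n\kappa_n(t)\nabla_x\mathcal L_n(x(t),\lambda_n(t)).\tag{3}$$

### C. Problem Formulation

The state is $Z=(x,\lambda_1,\dots,\lambda_N)$, and its initial value is deterministic. A *rest point* is a state that no loss pattern moves. Equivalently, $g(x)=0$ and $\nabla_x\mathcal L_n(x,\lambda_n)=0$ for every $n$. One exists, for example, when the users have the same objective. We want to determine whether (2)–(3) forgets its initial state or amplifies it, and whether resource allocation can change the answer.

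## III. Convergence Analysis and Resource Allocation

### A. Convergence Analysis

The following assumptions hold throughout. In Theorem 4 they apply to a linearization.

**Assumption 1. Quadratic Program:** Each $f_n$ is quadratic with Hessian $H_n\succeq0$, and $\sum_nH_n\succ0$. Moreover, $g(x)=Ax-b$, where $A$ has rank $M$.

**Assumption 2. Nondegeneracy:** No nonzero subspace of $\ker A$ is invariant under all the $H_n$.

Assumption 2 only removes directions that never interact with the multipliers. If it fails, the largest such subspace splits off orthogonally and carries a separate unconstrained iteration.

Constants $c,C>0$, the constants in $O(\cdot)$, and the meaning of "small" may depend on the problem and the links.

For a constant step size $\alpha$, the difference of two runs with the same losses obeys a linear recursion

$$Z(t+1)=(I-\alpha\Gamma(t))Z(t),\tag{4}$$

where the $\Gamma(t)$ are i.i.d. and take finitely many values. We use the following theorem of Furstenberg and Kifer [10].

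**Lemma 1.** Apply a sequence of i.i.d. invertible matrices with finitely many values to a fixed $Z(0)\ne0$. Then $\gamma=\lim t^{-1}\log|Z(t)|$ exists almost surely and is nonrandom. It takes finitely many values as $Z(0)$ varies. For each real $a$, the vectors with $\gamma\le a$, together with $0$, form a subspace invariant under all the matrices.

We call the algorithm *stable* if $\gamma<0$ in (4) for every $Z(0)\neq0$, and *unstable* if $\gamma>0$ for every $Z(0)\ne0$. All our estimates of $\gamma$ are uniform in $Z(0)$.

Let $w=\mathbb E\kappa$, $\beta=\sum_nr_nw_n$ and $\bar H=\sum_nw_nH_n$. Define

$$\bar G=\begin{pmatrix}\bar H&A^\top\\-\beta A&0\end{pmatrix},\qquad F=\begin{pmatrix}A^\top\\0\end{pmatrix},\qquad h(\tau)=F^\top e^{-\tau\bar G}F.\tag{5}$$

The function $h$ decays exponentially (Appendix A). For $M=1$ it is scalar, and we write $h_j=\int_0^\infty h(\tau)^j\,d\tau$.

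**Theorem 1.** The following hold for all small $\alpha$.

(a) If $N\ge4$, then $c\alpha^3\le\gamma\le C\alpha^3$. The same holds if $N=3$ and the matrices $AA^\top$ and $A\bar HA^\top$ have no common eigenvector.

(b) If $N=2$ and $M=1$, then $-C\alpha^3\le\gamma\le-c\alpha^3$.

(c) If $M=1$ and the links are identical, then, with $\sigma=\frac12\mathbb E(\kappa_1-\kappa_2)^2$,

$$\gamma=\frac{N-3}{2}\,r(1-r)\,\sigma h_2\,\alpha^3+O(\alpha^{7/2}).\tag{6}$$

*Proof:* See Appendix A. ■

The leading term of (6) vanishes for three users. The next theorem finds the term that replaces it.

**Theorem 2.** Let $N=3$ and $M=1$, and let the links be identical. Then $h_3>0$ and

$$\gamma=\frac{h_3}{72}\,r(1-r)\,s(1-s)\,(2r-1)(8-9s)\,\alpha^5+O(\alpha^{11/2}).\tag{7}$$

Hence, for small $\alpha$, the algorithm is stable if $s>8/9$ or $r<1/2$. It is unstable if $r>1/2$ and $s<8/9$.

*Proof:* See Appendix B. ■

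These thresholds do not depend on the dimension, the constraint or the users' objectives, which may all differ. We next translate the sign of $\gamma$ into the behavior of a single run.

**Theorem 3.** Let $\alpha$ be small.

(a) Suppose that the algorithm is unstable, with smallest growth rate $\gamma_{\min}$, and does not start at a rest point. Then, almost surely,

$$\limsup_{T\to\infty}T^{-1}\log|\hat x(T)|\ge\gamma_{\min}>0.$$

The same bound holds for $\max_n|\lambda_n(T)|$.

(b) If the algorithm is stable, $Z(t)$ converges in distribution to a law that does not depend on $Z(0)$. If there is a rest point, $Z(t)$ converges to it exponentially fast, almost surely.

Projections can keep the iterates bounded, but they do not restore convergence.

**Theorem 4.** Let $f_n$ and the components of $g$ be convex and $C^2$. After each round, project every $\lambda_n$ onto $[0,S]^M$ and $x$ onto a closed convex set. Let $Z^*=(x^*,\lambda_1^*,\dots,\lambda_N^*)$ be a rest point interior to these sets. Suppose that $H_n=\nabla_x^2\mathcal L_n(x^*,\lambda_n^*)$ and the Jacobian $A$ of $g$ at $x^*$ meet the conditions of Assumptions 1 and 2, and let $\alpha$ be small.

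(a) If the linearization is unstable, then almost surely either $Z(t)=Z^*$ at some finite time or $x(t)$ does not converge to $x^*$.

(b) If it is stable, then $\mathbb P(Z(t)\to Z^*)\to1$ as $Z(0)\to Z^*$.

*Proof of Theorems 3 and 4:* See Appendix C. ■

The criterion in [1] is the expected gap, and that criterion has a threshold in the step size instead. Let $x_w$ minimize $\sum_nw_nf_n$ subject to $g=0$. This is the reweighting familiar from [7], and $x_w=x^*$ for identical links.

**Theorem 5.** Let $N\geq2$ and $\alpha(t)=a(t+1)^{-\rho}$, with $0\le\rho\le1$ and $a$ small.

(a) If $\rho\ge1/3$, then $x(t)$ and $\hat x(T)$ converge to $x_w$ in mean square.

(b) If $\rho<1/3$ and $Z(0)$ is not a rest point, then $\limsup_T\mathbb E(f(\hat x(T))-f(x^*))=\infty$.

*Proof:* See Appendix D. ■

Taking $\rho=0$ shows that the expected gap is unbounded even in the stable cases of Theorems 1 and 2. A mean-square analysis therefore cannot detect the threshold at three users.

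### B. Resource Allocation

Uplink power control and resource block allocation act only through the $q_n$. By Theorem 1(a), every fixed allocation that serves four or more users is unstable at all small constant step sizes.

For three users with one constraint and a common $r>1/2$, the power budget matters. In the fading model of [1], $q_n=1-\exp(-D_n/p_n)$, where $p_n$ is the transmit power and $D_n$ depends on the user and its resource block. The allocation in [1] equalizes the $q_n$. If the total power is $P_{\max}$ and the individual limits are slack, this gives $s=r\exp(-\sum_nD_n/P_{\max})$. When $r>8/9$, Theorem 2 yields the critical budget

$$P_{\rm crit}=\frac{D_1+D_2+D_3}{\ln(9r/8)}.\tag{8}$$

For small $\alpha$, the algorithm is stable above this budget and unstable below it. When $1/2<r<8/9$, it is unstable for every budget.

### C. A Repair without Extra Communication

The BS could remove the drift by computing the multiplier and broadcasting $M$ more numbers. For identical links, it suffices for the users to discard some updates.

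**Algorithm 2** Primal-Dual Algorithm with a Skipped Update

Run Algorithm 1, but let a user change its multiplier only if it also heard the previous broadcast. That is, set $B_n(-1)=1$ and replace (2) by

$$\lambda_n(t+1)=\lambda_n(t)+\alpha B_n(t-1)B_n(t)g(x(t)).\tag{9}$$

**Theorem 6.** Let the links be identical, let $N\geq 2$ and $M\geq1$ be arbitrary, and let $\alpha$ be small. Then Algorithm 2 satisfies $\limsup_t\mathbb E|x(t)-x^*|^2\le C\alpha$. If there is a rest point $Z^*$, then $\mathbb E|Z(t)-Z^*|^2$ decays at least as fast as a multiple of $(1-c\alpha^2)^t$.

*Proof:* See Appendix E. ■

Under (9), a user accumulates only constraint values that its own last packet could have influenced. This creates a restoring force of order $\alpha^2$, which dominates the growth of order $\alpha^3$.

## IV. A Worked Example

Let $f_n(x)=\frac12(x-2)^2$ for all $n$ and $g(x)=x-1$, with identical links and $Z(0)=0$. The rest point is $x=\lambda_n=1$. Here $\bar H=1-(1-s)^N$, and $h$ solves $h''+\bar Hh'+r\bar Hh=0$ with $h(0)=1$ and $h'(0)=-\bar H$. Integration gives

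$$h_2=\frac1{2\bar H},\qquad h_3=\frac{2}{6\bar H+3r}.$$

For $r=0.9$ and $q=0$, the coefficient of $\alpha^3$ in (6) is about $-2.0\times10^{-3}$ for two users and $2.9\times10^{-4}$ for four. The instability is thus slow, and a short experiment would miss it. For three users with $r=0.95$, the sign of (7) changes at an uplink error rate of about $6.4\%$. These numbers come from the formulas, not from simulation.

Now project $x$ onto $[-2,2]$ and each $\lambda_n$ onto $[0,2]$. Every possible value of $x(t)$ is given by one of countably many polynomials in $\alpha$, each with constant term $0$ or $\pm2$. Outside a countable set of step sizes, the rest point is therefore never hit. For all other small $\alpha$, Theorem 4 shows that four identical users almost surely fail to converge to $x^*$.

## V. Conclusions

We have shown that locally stored multipliers make a primal-dual algorithm sensitive to downlink losses in a way that depends on the number of users. For nondegenerate quadratic programs and small constant steps, four users already cause almost sure instability. For identical links, a skipped update removes it. We have not classified two users with several constraints, the three-user cases outside Theorems 1 and 2, or the boundaries $r=1/2$ and $s=8/9$. The stability of Algorithm 2 for general unequal links also remains open.

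## Appendix A: Proof of Theorem 1

We work with the linear recursion (4). Write $\Delta$ for a one-round increment and $\mathcal D$ for its mean given the past. Matrices carry the Frobenius norm.

Choose $U\in\mathbb R^{N\times(N-1)}$ whose columns span the orthogonal complement of $(r_1,\dots,r_N)$ and satisfy $U^\top\mathrm{Cov}(B)U=I$. Then $\zeta=U^\top B$ has mean zero and identity covariance.

Since $\beta>0$, the matrix $[w,U]$ is invertible. We can therefore write $\kappa=\chi w+U\xi$ uniquely, with $\mathbb E\chi=1$ and $\mathbb E\xi=0$. The matrix $\Xi=\mathbb E\xi\xi^\top$ is positive definite, because $\kappa$ equals each coordinate vector $e_n$ with positive probability.

Let $\Lambda=[\lambda_1,\dots,\lambda_N]$. We use the coordinates $z=(x,\mu)$ and $\delta$, where $\mu=\Lambda w$ and $\delta=\Lambda U$. Then (4) becomes

$$\Delta z=-\alpha(Gz+F\delta\xi),\qquad\Delta\delta=\alpha F^\top z\,\zeta^\top,\tag{A.1}$$

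where

$$G=\begin{pmatrix}\sum_n\kappa_nH_n&\chi A^\top\\-(w^\top B)A&0\end{pmatrix},\qquad\mathbb EG=\bar G.$$

If $(x,\mu)$ is a complex eigenvector of $\bar G$ with eigenvalue $\ell$, then $\mathrm{Re}\,\ell\,(|x|^2+|\mu|^2/\beta)=\bar x^\top\bar Hx$. Also $x\neq0$, since $A^\top$ is injective. Hence $\mathrm{Re}\,\ell>0$.

For symmetric $Q$, we may therefore define $P_Q=\int_0^\infty e^{-\tau\bar G^\top}Qe^{-\tau\bar G}d\tau$, which solves $\bar G^\top P_Q+P_Q\bar G=Q$. Put $V=z^\top P_Iz$ and $\|Z\|^2=V+|\delta|^2$. From (A.1),

$$\mathcal DV\le-c\alpha V+C\alpha^2|\delta|^2,\qquad\mathcal D|\delta|^2=(N-1)\alpha^2|F^\top z|^2.\tag{A.2}$$

We first show that disagreement always appears.

**Lemma 2.** Let $k=d+MN$. For any step sizes in $(0,1]$ and any $t\ge k$,

$$\mathbb E|\delta(t)|^2\ge c\,\|Z(0)\|^2\prod_{i<k}\alpha(i)^2.$$

*Proof:* Let $\mathcal V_j$ be the space of states that every product of at most $j$ values of $\Gamma$ maps into $\{\delta=0\}$. These spaces decrease, and they are constant once two consecutive ones agree. Thus $\mathcal V_k$ is invariant under every value of $\Gamma$.

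On $\mathcal V_k$ we have $\delta=0$, and (A.1) then forces $Ax=0$. The matrix $\mathbb E\Gamma$ acts on $\mathcal V_k$ as the invertible matrix $\bar G$, so it maps $\mathcal V_k$ onto itself. Its images have $\mu$-component $-\beta Ax=0$, so $\mu=0$ on $\mathcal V_k$. Taking $\kappa=e_n$ now shows that $\mathcal V_k$ is a subspace of $\ker A$ invariant under each $H_n$. By Assumption 2, $\mathcal V_k=\{0\}$.

By equivalence of norms, some product $\Gamma_{j-1}\cdots\Gamma_0Z(0)$ with $j\le k$ has $\delta$-component of size at least $c\|Z(0)\|$. Substitute $\Gamma_i=(I-(I-\alpha(i)\Gamma_i))/\alpha(i)$ and expand. The identity is a possible transition in every round, since all users may miss the broadcast. So each of the $2^j$ terms is, up to sign and the factor $\prod_{i<j}\alpha(i)^{-1}$, a possible value of $Z(k)$. Every possible value has probability at least $c$, which proves the claim for $t=k$. Since $\delta$ is a martingale, the claim extends to $t\geq k$. ■

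For constant $\alpha$, the direction $Z/\|Z\|$ is a Feller chain on a compact sphere. Weak limit points of its time-averaged laws are stationary. By Lemma 1 and bounded convergence, each growth rate therefore has the form

$$\gamma=\int\mathcal D\log\|Z\|\,d\nu\tag{A.3}$$

for a stationary law $\nu$. All estimates below are uniform in $\nu$.

**Lemma 3.** Let $y=V/\|Z\|^2$. For every integer $m\geq1$, $\int y^m\,d\nu=O(\alpha^m)$.

*Proof:* Put $\tilde y=y(1-y)$. On the unit sphere, $|\nabla y|\le C\sqrt{\tilde y}$. Taylor's formula gives

$$|\Delta y|\le C(\alpha\sqrt{\tilde y}+\alpha^2),\qquad\mathcal Dy=-\alpha(1-y)|z|^2+O(\alpha^2)\le-c\alpha\tilde y+C\alpha^2.$$

For $m\ge0$, choose $\phi$ with $\phi'(y)=\tilde y^m$. We have $|\Delta y|\le C(\tilde y+\alpha^2)$ and $|\Delta y|^2\le C\alpha^2(\tilde y+\alpha^2)$, so

$$\mathcal D\phi(y)\le-c\alpha\tilde y^{m+1}+C\alpha^2(\tilde y+\alpha^2)^m.$$

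The left side has integral zero. Induction gives $\int\tilde y^md\nu=O(\alpha^m)$ for every $m$. In particular, the band $\mathcal B=\{1/2\le y\le3/4\}$ has mass $O(\alpha^\infty)$, meaning $O(\alpha^m)$ for every $m$.

It remains to exclude mass near $y=1$. Start from any unit vector and let $t_1=\lceil\alpha^{-2}\rceil$. By (A.2), the monotonicity of $\mathbb E|\delta(t)|^2$ and Lemma 2,

$$\mathbb EV(t_1)\le e^{-c/\alpha}+C\alpha\,\mathbb E|\delta(t_1)|^2\le\tfrac12\mathbb E|\delta(t_1)|^2.$$

Also $\mathcal D\|Z\|^4\le C\alpha^2\|Z\|^4$, so $\mathbb E\|Z(t_1)\|^4\le C$. The Cauchy–Schwarz inequality yields

$$c\alpha^{2k}\le\mathbb E\big(|\delta(t_1)|^2-V(t_1)\big)\le C\,\mathbb P(y(t_1)<1/2)^{1/2}.$$

For small $\alpha$, a path from $\{y>3/4\}$ to $\{y<1/2\}$ must visit $\mathcal B$. Stationarity then gives $c\alpha^{4k}\nu(y>3/4)\le t_1\nu(\mathcal B)$, so $\nu(y>3/4)=O(\alpha^\infty)$. On the remaining set, $y\le4\tilde y$. ■

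Let $\langle\cdot\rangle$ denote the $\nu$-integral over $\{y\le1/2\}$, and put

$$u=z/|\delta|,\qquad v=F^\top u,\qquad\theta=\delta/|\delta|.$$

By Lemma 3, $\langle1\rangle=1-O(\alpha^\infty)$ and $\langle|u|^m\rangle=O(\alpha^{m/2})$.

Let $\Phi$ be a fixed function that is smooth on $\{\delta\ne0\}$ and invariant under positive scaling. Multiply it by a smooth function of $y$ that equals one on $[0,3/4]$ and vanishes near $1$. Stationarity gives the first relation below. The second follows from (A.3) by taking $\Phi=\log(\|Z\|/|\delta|)$:

$$\langle\mathcal D\Phi\rangle=O(\alpha^\infty),\qquad\gamma=\langle\mathcal D\log|\delta|\rangle+O(\alpha^\infty).\tag{A.4}$$

**Lemma 4.** Let $\psi(\theta)$ be smooth, and let $W$ be a homogeneous polynomial of degree $j\geq1$. Then

$$\big\langle\psi\,\big[\mathbb EW\big(u-\alpha(Gu+F\theta\xi)\big)-W(u)\big]\big\rangle=O(\alpha^{2+j/2}),\tag{A.5}$$

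where $\mathbb E$ averages over one round of losses. In particular, for every symmetric $Q$,

$$\langle\psi u\rangle=O(\alpha^{3/2}),\qquad\langle\psi\,u^\top Qu\rangle=\alpha\big\langle\psi\,\mathrm{tr}(F^\top P_QF\,\theta\Xi\theta^\top)\big\rangle+O(\alpha^{3/2}).\tag{A.6}$$

*Proof:* Apply (A.4) to $\Phi=W(z)\tilde\psi(\delta)$, where $\tilde\psi=\psi(\theta)|\delta|^{-j}$, and scale so that $|\delta|=1$. We have $\Delta W=O(\alpha(|u|+\alpha)^{j-1})$ and $\Delta\tilde\psi=O(\alpha|u|)$. Since $\mathbb E\zeta=0$, we also have $\mathcal D\tilde\psi=O(\alpha^2|u|^2)$. Hence

$$\mathcal D\Phi=\psi\,\mathcal DW+O(\alpha^2(|u|+\alpha)^j),$$

which proves (A.5).

For linear $W$, the bracket in (A.5) is $-\alpha W(\bar Gu)$, and $\bar G$ is invertible. For $W(z)=z^\top P_Qz$, the bracket is

$$-\alpha u^\top Qu+\alpha^2\mathrm{tr}(F^\top P_QF\theta\Xi\theta^\top)+O(\alpha^2|u|).$$

These two cases give (A.6). ■

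We can now compute $\gamma$. Expanding $\log|\theta+\alpha v\zeta^\top|$ gives

$$\mathcal D\log|\delta|=\tfrac12\alpha^2\,v^\top\big((N-1)I-2\theta\theta^\top\big)v+O(\alpha^3|u|^3).$$

Apply (A.6) to each entry of this quadratic form. By (A.4),

$$\gamma=\tfrac12\alpha^3\langle J(\theta)\rangle+O(\alpha^{7/2}),\tag{A.7}$$

where

$$J(\theta)=\mathrm{tr}\big[((N-1)I-2\theta\theta^\top)\Sigma(\theta)\big],\qquad\Sigma(\theta)=\int_0^\infty h(\tau)\theta\Xi\theta^\top h(\tau)^\top d\tau.$$

Since $h(0)=AA^\top$ and $\Xi$ are positive definite, $c\le\mathrm{tr}\,\Sigma\le C$ on $\{|\theta|=1\}$. Since $\theta\theta^\top\preceq I$, we have $J\ge(N-3)\,\mathrm{tr}\,\Sigma$, with equality if $M=1$. This proves (b), and (a) for $N\ge4$.

For $N=3$, we have $J\geq0$. Equality requires the range of $h(\tau)\theta$ to lie in $\ker(I-\theta\theta^\top)$ for all $\tau$. As $\mathrm{tr}\,\theta\theta^\top=1$, this forces $\theta\theta^\top=ee^\top$, where $e$ is an eigenvector of every $h(\tau)$. Then $e$ is an eigenvector of both $h(0)=AA^\top$ and $h'(0)=-A\bar HA^\top$. If there is no such vector, compactness gives $J\ge c$, which completes (a).

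For identical links, take $U=U_0/\sqrt{r(1-r)}$, where the columns of $U_0$ are an orthonormal basis of $\mathbf 1^\perp$. Then $\xi=\sqrt{r(1-r)}\,U_0^\top\kappa$, and exchangeability gives $\Xi=r(1-r)\sigma I$. Substitution in (A.7) proves (c). ■

## Appendix B: Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$, and write $\theta=e^{i\varphi}$ and $\omega=e^{2\pi i/3}$. We can choose $U_0$ so that

$$\zeta=\sqrt{\frac{2}{3r(1-r)}}\sum_{n=1}^3B_n\omega^n,\qquad\xi=\sqrt{\frac{2r(1-r)}3}\sum_{n=1}^3\kappa_n\omega^n.$$

By independence, $\mathbb E\zeta=\mathbb E\zeta^2=0$ and $\mathbb E(\sum_nB_n\omega^n)^3=3r(1-r)(1-2r)$.

The cube of $\sum_n\kappa_n\omega^n$ equals $1$ if one packet arrives, $-1/8$ if two arrive, and $0$ otherwise. Its mean is

$$3s(1-s)^2-\tfrac38s^2(1-s)=\tfrac38s(1-s)(8-9s).$$

Both third moments are therefore real, and

$$\mathbb E\zeta^3\,\mathbb E\xi^3=\tfrac13r(1-r)(1-2r)\,s(1-s)(8-9s).\tag{B.1}$$

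Expanding $\mathrm{Re}\log(1+\alpha v\zeta e^{-i\varphi})$ in (A.4) gives

$$\gamma=\tfrac13\alpha^3\,\mathbb E\zeta^3\,\langle v^3\cos3\varphi\rangle+O(\alpha^6).\tag{B.2}$$

*The angle is nearly uniform.* For an integer $j\neq0$,

$$\mathcal De^{ij\varphi}=-\tfrac12j^2\alpha^2v^2e^{ij\varphi}+O(\alpha^3|u|^3).$$

Thus (A.4) gives $\langle v^2e^{ij\varphi}\rangle=O(\alpha^{5/2})$. By (A.6), the same quantity equals $\alpha r(1-r)\sigma h_2\langle e^{ij\varphi}\rangle+O(\alpha^{3/2})$. Hence

$$\langle e^{ij\varphi}\rangle=O(\alpha^{1/2}).\tag{B.3}$$

*The third moment.* Define the cubic form $W(z)=\int_0^\infty(F^\top e^{-\tau\bar G}z)^3d\tau$. It satisfies $\nabla W(u)^\top\bar Gu=v^3$ and $W(F)=h_3$. The real inner product $\theta\xi$ in (A.5) is $\eta=\mathrm{Re}(\xi e^{-i\varphi})$. The bracket in (A.5) equals

$$\begin{aligned}&-\alpha v^3+\tfrac12\alpha^2(\mathbb E\eta^2)\,F^\top\nabla^2W(u)F+\alpha^2F^\top\nabla^2W(u)\,\mathbb E(\eta G)\,u\\&\qquad-\alpha^3h_3\,\mathbb E\eta^3+O(\alpha^2|u|^3+\alpha^3|u|).\end{aligned}\tag{B.4}$$

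Multiply by $\psi=\cos3\varphi$ and average. The remainder contributes $O(\alpha^{7/2})$. The second term is linear in $u$, so it contributes $O(\alpha^{7/2})$ by (A.6).

The third term has the form $\alpha^2(u^\top Q_1u\cos\varphi+u^\top Q_2u\sin\varphi)$ with fixed $Q_1,Q_2$. The trace in (A.6) does not depend on $\theta$ here. Neither $\cos3\varphi\cos\varphi$ nor $\cos3\varphi\sin\varphi$ has a constant Fourier term. By (B.3), this term also contributes $O(\alpha^{7/2})$.

The law of $\xi$ is invariant under multiplication by $\omega$, so $\mathbb E\eta^3=\frac14\mathbb E\xi^3\cos3\varphi$. By (B.3), $\langle\cos^23\varphi\rangle=\frac12+O(\alpha^{1/2})$. Equation (A.5) with $j=3$ now gives

$$\langle v^3\cos3\varphi\rangle=-\tfrac18\alpha^2h_3\,\mathbb E\xi^3+O(\alpha^{5/2}).$$

Together with (B.1) and (B.2), this proves (7).

*The sign of $h_3$.* Rescaling $\mu$ by $\beta^{-1/2}$ leaves $h$ unchanged and replaces $\bar G$ by a matrix $\tilde G$ with $\tilde G+\tilde G^\top\succeq0$. Put $p=(i\Omega I+\tilde G)^{-1}F$. The Fourier transform of $h(|\tau|)$ is

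$$\hat h(\Omega)=2\,\mathrm{Re}\,F^\top p=\bar p^\top(\tilde G+\tilde G^\top)p\ge0.$$

This is a nonzero rational function of order $O(\Omega^{-2})$, so it is integrable and positive almost everywhere. Therefore

$$2h_3=(2\pi)^{-2}\iint\hat h(\Omega)\,\hat h(\Omega')\,\hat h(\Omega+\Omega')\,d\Omega\,d\Omega'>0.$$

The stability regions follow from (7) and $s\le r$. ■

## Appendix C: Proofs of Theorems 3 and 4

*Theorem 3(a).* The vector $(Z(t),1)$ obeys a linear recursion. Apply Lemma 1 to it with $0<a<\gamma_{\min}$. The resulting invariant subspace contains no nonzero vector with last coordinate zero. It therefore contains at most one vector with last coordinate one, and invariance makes that vector a rest point. From any other start, $|Z(t)|$ grows at rate at least $\gamma_{\min}$.

Suppose that $\hat x(T)=O(e^{aT})$ with $0<a<\gamma_{\min}$. The identity $x(t)=(t+1)\hat x(t+1)-t\hat x(t)$ and (2) give $Z(t)=O(t^2e^{at})$, a contradiction. If instead $\Lambda(t)=O(e^{at})$, then (3) gives the same contradiction, because $I-\alpha\sum_n\kappa_nH_n$ is nonexpansive for small $\alpha$.

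*Theorem 3(b).* Any two runs with the same losses approach each other exponentially fast. An affine recursion with bounded i.i.d. coefficients and a negative top Lyapunov exponent has a strictly stationary solution [11]. Compare the given run with this solution, or with the rest point if there is one. ■

*Theorem 4(a).* For every stationary $\nu$, the integral in (A.3) is the $\nu$-average of the growth rates, so it is positive. Hence there is an integer $j$ such that $\mathbb E\log\|Z(j)\|>1$ in (4) for every unit $Z(0)$. Otherwise, the time-averaged laws from a sequence of counterexamples would have a stationary limit with a nonpositive integral.

Near $Z^*$ the projections are inactive. The finitely many transition maps are $C^1$ there, with the invertible derivatives in (4). In a small punctured ball around $Z^*$, the $j$-round increments of $\log\|Z-Z^*\|$ are therefore bounded and have conditional mean at least $1/2$. By the martingale strong law, the run almost surely does not stay in this punctured ball from any time on.

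Suppose that the run never hits $Z^*$ and that $x(t)\to x^*$. Then some user has $|\lambda_n(t)-\lambda_n^*|\ge c$ infinitely often. Since $A^\top$ is injective and the multipliers are bounded, $|\nabla_x\mathcal L_n|\ge c$ infinitely often. By the conditional Borel–Cantelli lemma, $\kappa=e_n$ in infinitely many of those rounds. The projection of $x$ is eventually inactive, so each such round moves $x$ by at least $c\alpha$. This contradicts convergence.

*Theorem 4(b).* The same argument gives bounded increments with conditional mean at most $-1/2$. Apply Azuma's inequality and a union bound over time. With probability tending to one as $Z(0)\to Z^*$, the run never leaves the ball. On that event, the strong law gives $\log\|Z(t)-Z^*\|\to-\infty$. ■

## Appendix D: Proof of Theorem 5

Write $\alpha_t=\alpha(t)$, $X_t=\mathbb E|\delta(t)|^2$ and $Y_t=\mathbb EV(t)$. The constants $c,C$ do not depend on $a$.

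*(a)* Center $x$ at $x_w$. Center every $\lambda_n$ at the vector $\lambda_w$ that satisfies $\sum_nw_n\nabla_x\mathcal L_n(x_w,\lambda_w)=0$. Then (A.1) holds with an additional zero-mean term of size $O(\alpha_t)$ in $\Delta z$. Hence

$$X_{t+1}\le X_t+C\alpha_t^2Y_t,\qquad Y_{t+1}\le(1-c\alpha_t)Y_t+C\alpha_t^2(X_t+1).$$

The quantity $1+X_t+(C/c)\alpha_tY_t$ grows by a factor of at most $1+O(\alpha_t^3)$ per round. For $\rho\ge1/3$, it follows that $X_t=O(t^{Ca^3})$. Thus $\alpha_t(X_t+1)\to0$ for small $a$. Since $\sum_t\alpha_t=\infty$, the second inequality gives $Y_t\to0$. Jensen's inequality extends the conclusion to $\hat x(T)$.

*(b)* First consider (4) from a nonzero state. The sequence $X_t$ is nondecreasing, and it is eventually positive by Lemma 2. Moreover, $\alpha_t-\alpha_{t+1}=o(\alpha_t^2)$. By (A.2), for a large constant $C'$ and all large $t$,

$$Y_{t+1}-C'\alpha_{t+1}X_{t+1}\le(1-c\alpha_t)(Y_t-C'\alpha_tX_t).$$

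Since $\prod_{i<t}(1-c\alpha_i)=o(\alpha_t)$, we eventually have $Y_t\le2C'\alpha_tX_t$.

Let $Q=FF^\top$ and $\tilde Y_t=\mathbb E\,z^\top P_Qz$, so that $0\le\tilde Y_t\le CY_t$. The matrices $F^\top P_QF=\int h^\top h$ and $\Xi$ are positive definite. Thus (A.1) gives

$$\tilde Y_{t+1}\ge\tilde Y_t-\alpha_t\mathbb E|F^\top z|^2+\alpha_t^2(cX_t-CY_t).$$

Set $R_t=X_t+(N-1)\alpha_{t-1}\tilde Y_t$. The terms in $\mathbb E|F^\top z|^2$ cancel by (A.2). For small $a$ and large $t$, we obtain

$$R_{t+1}-R_t\ge c\alpha_t^3X_t-C(\alpha_t^3+\alpha_{t-1}-\alpha_t)Y_t\ge\tfrac c4\alpha_t^3R_t.$$

Since $R_t\le2X_t$ eventually and $\rho<1/3$, the sequence $X_t$ grows faster than every power of $t$.

Now start Algorithm 1 away from a rest point. One outcome of round $0$ moves the state, and another leaves it fixed. Drive these two branches with the same later losses. Their difference is a nonzero solution of (4), so $\mathbb E|\Lambda(t)|^2$ grows faster than every power of $t$.

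If $\mathbb E|\hat x(T)|^2$ were bounded, then the definition of $\hat x$ and (2) would bound $\mathbb E|x(t)|^2$ and $\mathbb E|\Lambda(t)|^2$ by polynomials. Hence it is unbounded, and strong convexity of $f$ proves the claim. ■

## Appendix E: Proof of Theorem 6

Center the state at the rest point if there is one, and put $\iota=0$. Otherwise center it as in Appendix D, and put $\iota=1$. Then

$$\Delta x=-\alpha\Big(\sum_n\kappa_nH_nx+A^\top\Lambda\kappa+e\Big),$$

where $e$ depends only on the current losses, has mean zero, and satisfies $|e|\le C\iota$.

Introduce the corrected multipliers

$$\tilde\lambda_n(t)=\lambda_n(t)+\alpha r(B_n(t-1)-r)Ax(t).$$

Direct substitution in (9) gives

$$\Delta\tilde\lambda_n=\alpha\big[r^2+(B_n(t-1)+r)(B_n(t)-r)\big]Ax+\alpha r(B_n(t)-r)A\Delta x.\tag{E.1}$$

The square bracket has conditional mean $r^2$.

Redefine $\mu=\tilde\Lambda w$, $\delta=\tilde\Lambda U_0$ and $\beta=r^2\sum_nw_n$, and define $\bar G$ and $V$ accordingly. Note that $\Lambda=\tilde\Lambda+O(\alpha|x|)$. Then $|\Delta z|\le C\alpha(\|Z\|+\iota)$ and $\mathcal Dz=-\alpha\bar Gz+O(\alpha^2(\|Z\|+\iota))$. Hence

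$$\mathcal DV\le-c\alpha V+C\alpha^2(|\delta|^2+\iota).\tag{E.2}$$

By exchangeability, $\mathbb E(\kappa B^\top)U_0=\epsilon U_0$, where $\epsilon=\mathbb E[\kappa_1(1-B_2)]>0$. Since $\mathbf1^\top U_0=0$, equation (E.1) gives

$$\mathcal D\delta=-\alpha^2r\epsilon AA^\top\delta+O(\alpha^2(|z|+\iota)),\qquad|\Delta\delta|\le C\alpha|z|+C\alpha^2(|\delta|+\iota).$$

As $AA^\top\succ0$, Young's inequality yields

$$\mathcal D|\delta|^2\le-c\alpha^2|\delta|^2+C\alpha^2(V+\iota).\tag{E.3}$$

By (E.2) and (E.3), the function $L=|\delta|^2+\sqrt\alpha\,V$ satisfies $\mathcal DL\le-c\alpha^2L+C\alpha^2\iota$ for small $\alpha$. If $\iota=0$, this is the claimed geometric decay. In general it gives $\limsup_t\mathbb E|\delta(t)|^2\le C$, and (E.2) then gives $\limsup_t\mathbb EV(t)\le C\alpha$. ■
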